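\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\LPN}{\mathrm{LPN}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nnz}{nnz}

\title{Security of Transvection Walks against Algebraic Attacks\\ over Large Fields, from LPN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{transvection walk} on \(\SL_n(\F_q)\) is a product of random elementary row operations. Short walks are candidate trapdoored matrices. They are conjectured to be pseudorandom even when their \emph{skeleton}, the list of row pairs used, is public. Over fields of superpolynomial size, and assuming hardness of learning parity with noise (LPN) over the field, we prove that the entire matrix is pseudorandom against \emph{algebraic attacks}. These attacks adaptively test whether polynomials of polynomial degree and circuit size vanish on the matrix. They include rank and linearization attacks.

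If LPN in dimension \(\ell\) with noise rate \(w/\ell\) has security \(e^{\Omega(w)}\), then the \(T\)-step walk with secret skeleton resists all such attacks if and only if \(T=\omega(n\log n)\). With a public skeleton, every \(T=\omega(n\log^2 n)\) suffices. Polynomial hardness of low-noise LPN gives both conclusions at \(T=n^{1+\epsilon}\).

We also prove an unconditional worst-case to average-case reduction over such fields. An algebraic attack on the public-skeleton walk yields one efficiently computable nonzero polynomial that vanishes on \emph{all} layered linear circuits of linear width, size \(O(T/\log n)\), and depth \(O(T/(n\log n))\), for suitable implied constants. Security against arbitrary polynomial-time attacks remains open.
\end{abstract}

\section{Introduction}
Is a random linear circuit as hard to recognize as a carefully designed one? The question arises in the study of \emph{trapdoored matrices}, which look uniform to efficient observers but have small secret circuits for matrix--vector multiplication~\cite{Sot,BN,VZ}. Designed constructions come with reductions from variants of LPN~\cite{BN,VZ,BCH,HL}. The simplest candidate, due to Sotiraki~\cite{Sot}, is a random circuit.

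\paragraph{The transvection walk.}
For distinct \(i,j\in[n]\), the step \(i\mapsto j\) with coefficient \(a\) adds \(a\) times row \(i\) to row \(j\). Its matrix is \(I_n+aE_{ji}\). The walk from \(X_0\in\SL_n(\F_q)\) is
\[
  X_T=(I_n+a_TE_{J_T,I_T})\cdots(I_n+a_1E_{J_1,I_1})X_0,
\]
where all pairs \(I_t\ne J_t\) and all coefficients \(a_t\in\F_q\) are independent and uniform. The list of pairs is the \emph{skeleton} \(\sigma\). When \(X_0=I_n\), anyone who knows the steps can apply \(X_T\) or its inverse to a vector in \(O(T)\) operations.

Braverman, Jain, and Newman~\cite{BJN} ask for the least \(T\) at which \(X_T\) is pseudorandom. They conjecture that \(O(n\log^2n)\) steps suffice over every field of size at most \(2^{n^{O(1)}}\), even if \(\sigma\) is public. Their evidence concerns attacks that look at part of the matrix. Extending work on the binary walk~\cite{BH,PS}, they show over very large fields that any fixed set of \(k\) entries mixes in \(O(k+n\log n)\) steps. They also rule out a test based on vanishing minors, and leave other nonlocal tests open. For the analogous walk on the orthogonal group, Pillai, Smith, and Vaikuntanathan~\cite{PSV} show that \(\widetilde O(nk^2)\) steps fool real polynomials of degree \(k\).

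There is a specific reason to worry about nonlocal tests. For a fixed skeleton, the endpoint lies on a variety of dimension at most \(T\), inside a group of dimension \(n^2-1\). A single efficiently computable equation for this variety would break the construction. Rank defects of this kind have exposed hidden structure in code-based cryptography~\cite{FGOPT}. We therefore ask:
\begin{center}
  \emph{After how many steps does the walk satisfy no efficiently computable equation?}
\end{center}

\subsection{Algebraic attacks and LPN}
Logarithms are natural unless a base is shown. A polynomial over \(\F_q\) is \emph{\(s\)-bounded} if it has degree at most \(s\) and a division-free arithmetic circuit of size at most \(s\).

An \emph{\(s\)-bounded algebraic attack} on a matrix \(X\) asks at most \(s\) questions of the form ``is \(p(X)=0\)?'', with \(p\) an \(s\)-bounded polynomial in the entries, and then outputs a bit. The questions are adaptive. The rule that chooses them may be randomized and computationally unbounded. It may depend on \(X_0\), and on \(\sigma\) if the skeleton is \emph{public}; otherwise the skeleton is \emph{secret}. The \emph{advantage} is the absolute difference between the acceptance probabilities on \(X_T\) and on an independent uniform element of \(\SL_n(\F_q)\). A sequence of walks is \emph{algebraically pseudorandom} if every \(n^{O(1)}\)-bounded attack has negligible advantage.

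Minors have small circuits~\cite{Ber}. An algebraic attack can therefore find the rank of any polynomial-size matrix whose entries are \(n^{O(1)}\)-bounded polynomials in \(X\) and \(X^{-1}\). This covers the row-dependence test of~\cite{BJN} with polynomially many samples, square-code tests, and linearization with polynomial-size Macaulay matrices. An algebraic attack cannot read the bits of a field element or raise it to a power comparable to \(q\). In particular, the class does not contain all the local tests of~\cite{BJN}.

\paragraph{The hardness assumption.}
A \emph{noise matrix of rate \(\eta\)} has independent entries, each uniform on \(\F_q^\times\) with probability \(\eta\) and zero otherwise. We use LPN over \(\F_q\)~\cite{IPS,BCGI} in the following form.
\begin{quote}
\(\LPN_q(n,w,S)\): for every integer \(\ell\) with \(n^{1/5}\le\ell\le n/2\), no circuit of size \(S\) distinguishes \((A,Ax+e)\) from \((A,y)\) with advantage greater than \(1/S\). Here \(A\in\F_q^{n\times\ell}\), \(x\in\F_q^\ell\), and \(y\in\F_q^n\) are uniform, and \(e\) is a noise vector of rate \(w/\ell\).
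\end{quote}
Circuits may use Boolean gates, field constants, field operations, and zero tests. The basic attack guesses \(\ell+1\) noiseless samples, and a guess is right with probability about \(e^{-w}\).

For a sequence \(q=q_n\), \emph{exponential LPN} asserts that, for some \(c_0>0\), \(\LPN_q(n,w,e^{c_0w})\) holds for all large \(n\) and all \(\log n\le w\le n^{1/6}\). \emph{Polynomial LPN} asserts that \(\LPN_q(n,n^\epsilon,n^b)\) holds for all fixed \(0<\epsilon\le1/6\) and \(b\), and all large \(n\). The latter follows from the usual low-noise assumption, with noise rate \(\ell^{-1+\epsilon}\) for every \(\epsilon>0\) and polynomially many samples.

\subsection{Our results}
\subsubsection{Security from LPN}

\begin{theorem}[Security against algebraic attacks]\label{thm:main}
There are absolute constants \(c,C>0\) such that the following holds. Let \(n\ge C\), \(w\le n^{1/6}\), and \(n^C\le S\le\min\{q,e^w\}\), and assume \(\LPN_q(n,w,S)\). For every \(X_0\), every \(S^c\)-bounded algebraic attack on \(X_T\) has advantage at most \(S^{-c}\), provided
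\[
  T\ge
  \begin{cases}
    Cnw,&\text{if the skeleton is secret},\\
    Cnw\log n,&\text{if the skeleton is public}.
  \end{cases}
\]
\end{theorem}

A one-query attack has advantage \(e^{-O(T/n)}-2/q\) (Proposition~\ref{prop:lower}). Under exponential LPN, this locates the threshold for secret skeletons.

\begin{corollary}\label{cor:threshold}
Let \(q=n^{\omega(1)}\).
\begin{enumerate}[label={\upshape(\roman*)}]
\item Under exponential LPN, the walk with secret skeleton is algebraically pseudorandom if and only if \(T=\omega(n\log n)\).
\item Under exponential LPN, the walk with public skeleton is algebraically pseudorandom whenever \(T=\omega(n\log^2n)\).
\item Under polynomial LPN, both are algebraically pseudorandom whenever \(T\ge n^{1+\epsilon}\) for a fixed \(\epsilon>0\).
\end{enumerate}
\end{corollary}

Part~(ii) is the conjecture of~\cite{BJN} restricted to algebraic attacks and large fields, with an arbitrarily slowly growing extra factor in the length.

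\subsubsection{A worst-case to average-case reduction}
The next theorem needs no hardness assumption. A \emph{layered circuit} for a matrix \(M\) is a factorization \(M=A_d\cdots A_1\) over \(\F_q\). Its \emph{depth} is \(d\), its \emph{size} is the total number \(\sum_i\nnz(A_i)\) of nonzero entries, and its \emph{width} is the largest number of rows or columns of a factor.

\begin{theorem}[From the walk to all shallow circuits]\label{thm:complete}
There are absolute constants \(\delta,C>0\), and for each \(0<\gamma\le\delta\) a constant \(c_\gamma>0\), such that the following holds for large \(n\). Let \(m=\floor{\gamma n}\), \(q>(sn)^C\), and \(c_\gamma T\ge n\log n\). Suppose an \(s\)-bounded algebraic attack on the \(T\)-step walk from \(I_n\), with public skeleton, has advantage greater than
\[
  e^{-c_\gamma T/n}+3s^2T/q.
\]
Then some nonzero \((sn)^C\)-bounded polynomial vanishes on every \(m\times m\) matrix that has a layered circuit of width at most \(\delta n\), size at most \(c_\gamma T/\log n\), and depth at most \(c_\gamma T/(n\log n)\).
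\end{theorem}

\paragraph{The reduction as cryptanalytic evidence.}
The polynomial in Theorem~\ref{thm:complete} vanishes on a uniform matrix with probability at most \((sn)^C/q\). It therefore breaks every trapdoored family with circuits of the stated shape, however that family was designed. For example, let \(q=n^{\omega(1)}\). If some trapdoored family of \(m\times m\) matrices over \(\F_q\) has width \(O(m)\), size \(O(m\log m)\), and depth \(O(\log m)\), then the public-skeleton walk is algebraically pseudorandom at the conjectured length \(O(n\log^2n)\).

Such a polynomial is an \emph{algebraic natural proof} in the sense of~\cite{FSV,GKSS}. Raz~\cite{Raz} used trapdoored matrices as a barrier to natural proofs for linear circuits. Theorem~\ref{thm:complete} shows that attacking the random circuit algebraically already requires such a proof. Some bound on circuit size is essential: for \(T\le n^2/4\), counting monomials as in Kumar and Volk~\cite{KV} gives equations of degree \(n^{O(1)}\) for every skeleton.

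\subsection{A short overview of the proofs}
An algebraic attack needs a polynomial that vanishes on the walk for \emph{all} values of the coefficients (Section~\ref{sec:basic}). We may therefore choose the coefficients, and we would like to choose them so that the walk computes a designed trapdoored matrix. The obstacle is that the walk works in place and publishes all \(n\) rows. Routing a value through other rows leaves traces there, and these traces expose the route. The usual way to remove them repeats the same row pairs in reverse, which a random skeleton does not offer. We remove them by taking limits.

\paragraph{Step 1: Gaining triangular symmetry.}
We send the coefficients along a Hamiltonian path in the skeleton to infinity at suitable rates. The leading coefficient of a supposed equation is again efficiently computable. It is a function of the two remaining parts of the walk, and its zero set is unchanged when either part is multiplied, on the side facing the path, by a triangular matrix (Section~\ref{sec:zigzag}). Andrews and Forbes~\cite{AF} use a related degeneration for determinantal ideals, which are invariant under all row and column operations. Here the degeneration must be built from the skeleton's own steps.

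\paragraph{Step 2: Erasing the workspace.}
Modulo triangular matrices, the traces left in the workspace tend to zero under diagonal conjugation. The walk can then apply a designed circuit to a block of \(\Omega(n)\) consecutive coordinates. A bounded number of overlapping blocks generates a dense subset of the group (Section~\ref{sec:erase}).

\paragraph{Step 3: Routing.}
Once erasure is allowed, \(O(n\log n)\) random steps contain a nonblocking network of the kind built by Feldman, Friedman, and Pippenger~\cite{FFP}; see also Nenadov~\cite{Nen}. This simulates every layered circuit with logarithmic overhead and proves Theorem~\ref{thm:complete} (Section~\ref{sec:routing}).

\paragraph{Step 4: Using the skeleton as noise.}
We simulate a variant of the recursive LPN constructions of~\cite{BN,VZ}. With a public skeleton, we route every noise entry to its secret position. With a secret skeleton, the random steps themselves supply the positions, which saves a logarithmic factor (Section~\ref{sec:lpn}).

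\subsection{Next steps and open questions}
We do not prove the conjecture of~\cite{BJN} for arbitrary polynomial-time attacks. Our reduction passes through special coefficient values and limits. A polynomial identity persists at such points, whereas a general algorithm need not behave there as it does on random inputs. For the same reason, our theorems say nothing about small fields. Within the algebraic model, we ask whether a public skeleton really costs an extra factor of \(\log n\).

\section{Basic results}\label{sec:basic}
From now on \(n\) is sufficiently large, \(s\) is a positive integer, and \(c,C\) denote positive absolute constants that may change between uses. Let \(K\) be the algebraic closure of \(\F_q\). The groups \(\SL_n\) and \(\GL_n\) are taken over \(K\).

For a skeleton \(\sigma\) of length \(T\), let \(F_\sigma(a)\) be the product of its steps with coefficient vector \(a\), and put \(V_\sigma=F_\sigma(K^T)\). The map \(F_\sigma\) is affine in each coefficient. An \emph{equation} for \(\sigma\) is a polynomial that vanishes on \(V_\sigma\) but not on all of \(\SL_n\).

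We have \(V_{\sigma\tau}=V_\tau V_\sigma\), and inserting steps can only enlarge \(V_\sigma\). Conjugation by an invertible diagonal matrix \(t\) rescales each coefficient, so
\begin{equation}\label{eq:gauge}
  tV_\sigma t^{-1}=V_\sigma.
\end{equation}
The substitution \(X\mapsto gXh\), for matrices \(g,h\) over \(\F_q\), adds \(O(n^3)\) gates to a circuit. If the exponents of an auxiliary variable lie in an interval of \(d<q\) integers, interpolation extracts any one coefficient using \(d\) copies of the circuit.

\begin{lemma}[Extension to \(\GL_n\)]\label{lem:extend}
Let \(p\) be \(s\)-bounded and \(q>s+1\). There is an \((sn)^{O(1)}\)-bounded polynomial \(\tilde p\), of degree at most \((n+1)s\), such that
\[
  \tilde p(g)=(\det g)^s\,p\bigl(g\diag(1/\det g,1,\ldots,1)\bigr)\qquad(g\in\GL_n).
\]
If \(p\not\equiv0\) on \(\SL_n\), then \(p\) vanishes on at most a \(2(n+1)s/q\) fraction of \(\SL_n(\F_q)\).
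\end{lemma}
\begin{proof}
Take \(\tilde p=\sum_jp_j\det^{s-j}\), where \(p_j\) is the part of \(p\) of degree \(j\) in the first column. For the last claim, apply Schwartz--Zippel to \(\tilde p\). At least half of all matrices are invertible when \(q\ge3\), and rescaling the first column sends the uniform law on \(\GL_n(\F_q)\) to that on \(\SL_n(\F_q)\).
\end{proof}

\begin{lemma}[Attacks need equations]\label{lem:attack}
Let \(X_0=I_n\), \(T>n\), and \(q>s+1\).
\begin{enumerate}[label={\upshape(\alph*)}]
\item Suppose a random skeleton has an \(s\)-bounded equation with probability at most \(\varepsilon\). Then \(s\)-bounded attacks with public skeleton have advantage at most \(\varepsilon+3s^2T/q\).
\item Suppose each fixed \(s\)-bounded polynomial is an equation with probability at most \(\varepsilon\). Then \(s\)-bounded attacks with secret skeleton have advantage at most \(s\varepsilon+3s^2T/q\).
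\end{enumerate}
\end{lemma}
\begin{proof}
Fix the attack's randomness and \(\sigma\). The \emph{generic path} of the attack answers ``yes'' exactly when the queried polynomial vanishes on all of \(\SL_n\). By Lemma~\ref{lem:extend}, a uniform input leaves this path with probability at most \(2(n+1)s^2/q\). Suppose no query on the path is an equation for \(\sigma\). Then each query \(p\) answered ``no'' gives a nonzero polynomial \(p\circ F_\sigma\) of degree at most \(sT\). So \(X_T\) leaves the path with probability at most \(s^2T/q\). This proves~(a). In~(b) the path does not depend on \(\sigma\), and we take a union bound over its queries.
\end{proof}

\section{From one block to the full matrix}\label{sec:block}
Fix \(2\le m\le n/3\) and put \(n'=m+\floor{n/3}\). A \emph{run} of a skeleton applies its steps in order to a vector, with coefficients in \(\F_q\) of our choice. Steps with an endpoint outside \([n']\) receive coefficient zero. At any time the run may also \emph{erase} coordinates in \([n']\), setting them to zero. The run \emph{computes} the top-left \(m\times m\) block of the resulting linear map. A skeleton \emph{hits} a polynomial \(\phi\) on \(m\times m\) matrices if some run computes a matrix \(M\) with \(\phi(M)\ne0\).

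Runs can erase and discard their workspace, while the walk can do neither. The next proposition shows that this costs only a factor \(O((n/m)^2)\) in length.

\begin{proposition}[Lifting]\label{prop:lift}
There is an absolute constant \(C_0\) with the following property. Put \(s'=(sn)^{C_0}\) and \(r=\ceil{n/\floor{m/2}}^2\), and let \(q>s'\) and \(L\ge Cn\log n\). Let \(\sigma\) be a random skeleton of length at least \((2r+1)L\), and put \(\varepsilon'=2r\varepsilon+e^{-cL/n}\).
\begin{enumerate}[label={\upshape(\alph*)}]
\item Suppose that, with probability at least \(1-\varepsilon\), a random skeleton of length \(L\) hits all nonzero \(s'\)-bounded polynomials. Then \(\sigma\) has an \(s\)-bounded equation with probability at most \(\varepsilon'\).
\item Suppose that each fixed nonzero \(s'\)-bounded polynomial is hit by a random skeleton of length \(L\) with probability at least \(1-\varepsilon\). Then each fixed \(s\)-bounded polynomial is an equation for \(\sigma\) with probability at most \(\varepsilon'\).
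\end{enumerate}
\end{proposition}

\subsection{Sending a Hamiltonian path to infinity}\label{sec:zigzag}
A \emph{zigzag} consists of steps \(v_i\mapsto v_{i+1}\), \(1\le i<n\), where \(v_1,\ldots,v_n\) is an ordering of \([n]\) and all steps with \(i\) odd occur before all steps with \(i\) even.

\begin{lemma}[Finding a zigzag]\label{lem:zigzag}
A random skeleton of length \(L\ge Cn\log n\) contains a zigzag except with probability \(e^{-cL/n}\).
\end{lemma}
\begin{proof}
Angluin and Valiant~\cite{AV} proved that, for a large enough constant \(C\), a random digraph with \(N\) vertices and \(CN\log N\) arcs has a Hamiltonian cycle with probability \(1-O(N^{-2})\).

Take two consecutive intervals of \(O(n\log n)\) steps. A Hamiltonian cycle in the first gives \(\floor{n/2}\) disjoint arcs. Regard them, together with the leftover vertex when \(n\) is odd, as \(\ceil{n/2}\) paths. Each step of the second interval goes from the end of one path to the start of another with probability at least \(1/5\). In that case the pair of paths is uniform. Apply the theorem to this digraph on the paths and cut the cycle, just after the leftover vertex if there is one. This gives a zigzag with probability at least \(1-1/n\). The skeleton provides \(\Omega(L/(n\log n))\) independent attempts.
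\end{proof}

Relabel the coordinates so that \(v_i=i\). For \(\alpha\in\mathbb Z^{n-1}\), put
\[
  \lambda(\alpha)=\sum_{i=1}^{n-1}(-1)^i\alpha_i(e_i-e_{i+1})\in\mathbb Z^n,
  \qquad z^\lambda=\diag(z^{\lambda_1},\ldots,z^{\lambda_n}).
\]
Call \(\alpha\) \emph{admissible} if \(\alpha_i>2\alpha_j>0\) for all odd \(i\) and even \(j\).

\begin{lemma}[A zigzag with large coefficients]\label{lem:cartan}
There are signed permutation matrices \(\pi_1,\pi_2\in\SL_n\) with the following property. For every admissible \(\alpha\), the product of the zigzag with coefficients \(z^{\alpha_i}\) is
\[
  Y(z)=g_1(z)\,z^{\lambda(\alpha)}\,g_2(z),
\]
where \(g_1,g_2\in\SL_n(\F_q[z^{-1}])\) have constant terms \(\pi_1,\pi_2\).
\end{lemma}
\begin{proof}
Apply the identity
\[
  \begin{pmatrix}1&0\\a&1\end{pmatrix}
  =\begin{pmatrix}1&a^{-1}\\0&1\end{pmatrix}
  \begin{pmatrix}0&-a^{-1}\\a&0\end{pmatrix}
  \begin{pmatrix}1&a^{-1}\\0&1\end{pmatrix}
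\]
to every step. The odd steps act on disjoint pairs, so their product is \(U_oM_oU_o\). Here \(M_o\) is a monomial matrix and \(U_o=I_n+\sum_{i\text{ odd}}z^{-\alpha_i}E_{i,i+1}\). The even steps likewise give \(U_eM_eU_e\). Thus
\[
  Y=U_e\,\bigl[M_eU_eU_oU_e^{-1}M_e^{-1}\bigr]\,M_eM_o\,\bigl[M_o^{-1}U_eM_o\bigr]\,U_o .
\]
We claim that each bracket differs from \(I_n\) only by negative powers of \(z\). The entries of \(U_eU_oU_e^{-1}-I_n\) have degree at most \(-\min_{i\text{ odd}}\alpha_i\). Conjugation by \(M_e\) raises degrees by at most \(2\max_{j\text{ even}}\alpha_j\), so admissibility handles the first bracket. The second equals
\[
  I_n+\sum_{j\text{ even}}z^{-\alpha_j}(M_o^{-1}e_j)(e_{j+1}^\top M_o).
\]
The even columns of \(M_o^{-1}\) and the odd rows of \(M_o\) contain no positive power of \(z\), which proves the claim. Finally, \(M_eM_o=\pi_1z^{\lambda(\alpha)}\pi_2\), where \(\pi_1,\pi_2\) are the values of \(M_e,M_o\) at \(z=1\).
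\end{proof}

The \(n-1\) exponents give enough freedom to isolate a single leading term of any polynomial.

\begin{lemma}[The leading coefficient]\label{lem:leading}
Let \(\tau\) contain a zigzag. There are two orderings of \([n]\), depending only on \(\tau\), whose upper triangular groups \(B_1,B_2\subseteq\SL_n\) have the following property. Let \(p\) be \(s\)-bounded, with \(p\not\equiv0\) on \(\SL_n\), and let \(q>(sn)^C\). Then there is an \((sn)^{O(1)}\)-bounded polynomial \(P(g,h)\), not identically zero on \(\SL_n\times\SL_n\), such that for all \(g,h\in\SL_n\):
\begin{enumerate}[label={\upshape(\roman*)}]
\item \(P(gb_1,b_2^\top h)\) is a nonzero multiple of \(P(g,h)\), for all \(b_1\in B_1\) and \(b_2\in B_2\);
\item if \(P(g,h)\ne0\), then \(p\not\equiv0\) on \(gV_\tau h\).
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Choosing the exponents.}
The map \(t(a)=\prod_ia_i^{\lambda(e_i)}\) is an isomorphism from \((K^\times)^{n-1}\) to the diagonal subgroup of \(\SL_n\). Expand
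\begin{equation}\label{eq:expand}
  p(g\,t(a)\,h)=\sum_{\mu\in\{-s,\ldots,s\}^{n-1}}p_\mu(g,h)\,a_1^{\mu_1}\cdots a_{n-1}^{\mu_{n-1}} .
\end{equation}
Let \(\Lambda\) be the nonempty set of \(\mu\) with \(p_\mu\not\equiv0\) on \(\SL_n\times\SL_n\).

Fix \(\alpha^0\), independently of \(p\), with even-indexed entries in \([1,n^2]\) and odd-indexed entries in \((2n^2,3n^2]\), such that \(\lambda(\alpha^0)\) has distinct entries. This is possible because only \(\binom n2<n^2\) hyperplanes must be avoided. Put \(R=2sn\) and \(\alpha=5R\alpha^0+\beta\), with \(\beta\in[R]^{n-1}\). Then \(\alpha\) is admissible. Since the entries of \(\lambda(\beta)\) are at most \(2R\) in absolute value, those of \(\lambda=\lambda(\alpha)\) are distinct and ordered as in \(\lambda(\alpha^0)\).

We choose \(\beta\) by the isolation argument of Klivans and Spielman~\cite{KS}. With the other entries fixed, \(\max_{\mu\in\Lambda}\langle\mu,\alpha\rangle\) is a convex piecewise-linear function of \(\beta_i\). Its slopes are integers in \([-s,s]\), so it has at most \(2s\) breakpoints. If two maximizers differ in coordinate \(i\), then \(\beta_i\) is a breakpoint. A uniform \(\beta\) therefore gives a tie with probability at most \(2s(n-1)/R<1\). Fix \(\beta\) with a unique maximizer \(\mu\), and put \(\nu=\langle\mu,\alpha\rangle\).

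\emph{Extracting the coefficient.}
Let \(Q(g,h)\) be the coefficient of \(z^\nu\) in \(p(gz^\lambda h)\). Interpolation shows that \(Q\) is \((sn)^{O(1)}\)-bounded, and \(Q=p_\mu\) on \(\SL_n\times\SL_n\). Suppose \(g(z),h(z)\in\SL_n(K[z^{-1}])\) have constant terms \(g,h\). Substituting them and \(a_i=z^{\alpha_i}\) into~\eqref{eq:expand} gives
\begin{equation}\label{eq:lead}
  p\bigl(g(z)z^\lambda h(z)\bigr)=Q(g,h)z^\nu+\text{lower powers of }z.
\end{equation}

\emph{Symmetry.}
Let \(B_0\) consist of those \(b\in\SL_n\) with \(b_{ij}=0\) whenever \(\lambda_i<\lambda_j\). If \(b\in B_0\) has diagonal part \(t(a)\), then \(z^{-\lambda}bz^\lambda\) lies in \(\SL_n(K[z^{-1}])\) and has constant term \(t(a)\). By~\eqref{eq:lead} and~\eqref{eq:expand},
\[
  Q(gb,h)=Q(g,t(a)h)=a_1^{\mu_1}\cdots a_{n-1}^{\mu_{n-1}}\,Q(g,h).
\]
The matrix \(z^\lambda b^\top z^{-\lambda}\) gives the same value for \(Q(g,b^\top h)\). Now put
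\[
  P(g,h)=Q(g\pi_1,\pi_2h),\qquad B_1=\pi_1B_0\pi_1^{-1},\qquad B_2=\pi_2^{-1}B_0\pi_2.
\]
This proves~(i). By Lemma~\ref{lem:cartan} and~\eqref{eq:lead}, \(P(g,h)\) is a coefficient of \(p(gY(z)h)\). Since \(Y(z)\in V_\tau\) for every \(z\in K\), (ii) follows.
\end{proof}

\subsection{Erasure modulo triangular matrices}\label{sec:erase}
Let \(B\subseteq\GL_n\) be the upper triangular group. For an \(m\times m\) matrix \(M\) and \(0\le k\le n-m\), put \(\iota_k(M)=\diag(I_k,M,I_{n-m-k})\). Write \(\sigma-k\) for the skeleton obtained by subtracting \(k\) from every label, modulo \(n\).

\begin{lemma}[Erasing the workspace]\label{lem:erase}
Let \(0\le k\le n-n'\). If a run of \(\sigma-k\) computes \(M\), then \(\iota_k(M)\) lies in the Zariski closure \(W\) of \(V_\sigma B\) in \(K^{n\times n}\).
\end{lemma}
\begin{proof}
The set \(W\) is stable under right multiplication by \(B\) and, by~\eqref{eq:gauge}, under diagonal conjugation. Write \(Z_*\) for the leading \((k+m)\times(k+m)\) block of a matrix \(Z\).

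First let \(Z\in V_\sigma B\) have nonzero leading principal minors. Factor \(Z=Z^-Z^+\), with \(Z^-\) lower unitriangular and \(Z^+\in B\). Then \(Z^-\in W\). Conjugate \(Z^-\) by
\[
  \diag(1,\ldots,1,z,z^2,\ldots,z^{n-m-k}).
\]
This multiplies every off-diagonal entry outside the leading block by a positive power of \(z\). Setting \(z=0\) gives \(\diag(Z^-_*,I)\in W\). Multiplying on the right by \(\diag(Z^+_*,I)\) gives
\begin{equation}\label{eq:corner}
  \diag(Z_*,I)\in W.
\end{equation}

In the original labels, the matrix of the run is a product of the steps of \(\sigma\) interleaved with diagonal \(0\)--\(1\) matrices. Its leading block is \(\diag(I_k,M)\). Let all coefficients and diagonal entries in this product vary over \(K\). When the diagonal factors are invertible, \eqref{eq:gauge} places the product in \(V_\sigma B\). The leading principal minors are nonzero when all factors equal \(I_n\). Hence~\eqref{eq:corner} holds on a dense open set of parameters. Since \(W\) is closed, it holds for all parameters, including those of the run.
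\end{proof}

The workspace in this lemma comes after the block. For blocks near the end we use a symmetry. Let \(J\) be the permutation matrix of \(i\mapsto\bar\imath=n+1-i\), and put \(\theta(g)=J(g^{-1})^\top J\). This is an involutive automorphism of \(\GL_n\), and
\begin{equation}\label{eq:theta}
  \theta(B)=B,\qquad
  \theta(\iota_k(\GL_m))=\iota_{n-m-k}(\GL_m),\qquad
  \theta(V_\sigma)=V_{\sigma^*},
\end{equation}
where \(\sigma^*\) replaces each step \(i\mapsto j\) by \(\bar\jmath\mapsto\bar\imath\).

\begin{lemma}[Combining blocks]\label{lem:flag}
Let \(\sigma=\sigma_1\cdots\sigma_r\). For each \(j\) there is a skeleton \(\hat\sigma_j\), equal to \(\sigma_j-k\) or \(\sigma_j^*-k\) by a rule depending only on \(n,m,j\), with the following property. Let \(f\ne0\) be \(s\)-bounded, and let \(q>(sn)^C\). There are nonzero \((sn)^{O(1)}\)-bounded polynomials \(\phi_r,\ldots,\phi_1\), with \(\phi_j\) determined by \(f,\sigma_{j+1},\ldots,\sigma_r\), such that if \(\hat\sigma_j\) hits \(\phi_j\) for every \(j\), then \(f\not\equiv0\) on \(V_\sigma B\).
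\end{lemma}
\begin{proof}
Divide \([n]\) into \(\sqrt r\) intervals of length at most \(m/2\). To reverse \([n]\), reverse the order of these intervals by adjacent swaps and then reverse each interval. This takes at most \(r\) permutations, each supported on an interval of length \(m\). Thus \(J\in G_r\cdots G_1\) for suitable groups \(G_j=\iota_{k_j}(\GL_m)\). Each \(H_j=G_jB\) is a group of block upper triangular matrices containing \(B\). Put
\[
  \Omega_j=V_{\sigma_r}\cdots V_{\sigma_{j+1}}\,B\,H_j\cdots H_1\qquad(0\le j\le r).
\]
Then \(\Omega_0=V_\sigma B\), while \(\Omega_r\) contains the dense set \(BJB\). So \(f\not\equiv0\) on \(\Omega_r\). We descend from \(j=r\).

Suppose \(f\not\equiv0\) on \(\Omega_j\); otherwise set \(\phi_j=1\). Since \(BH_j=G_jB\), there are
\[
  g\in V_{\sigma_r}\cdots V_{\sigma_{j+1}},\qquad h\in BH_{j-1}\cdots H_1
\]
such that \(f'(Z)=f(gZh)\) is not identically zero on \(G_j\). We may take \(g,h\) over \(\F_q\). Indeed, substitute the whole product into \(f\) and multiply by the determinants of its factors. The result is a nonzero polynomial of degree at most \(s+1<q\) in each parameter.

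If \(k_j\le n-n'\), put \(\hat\sigma_j=\sigma_j-k_j\) and \(\phi_j=f'\circ\iota_{k_j}\). When \(\hat\sigma_j\) hits \(\phi_j\), Lemma~\ref{lem:erase} gives \(f'\not\equiv0\) on \(V_{\sigma_j}B\).

If \(k_j>n-n'\), then \(k=n-m-k_j<\floor{n/3}\le n-n'\). The polynomial \(f''(Z)=(\det Z)^sf'(\theta(Z))\) is \((sn)^{O(1)}\)-bounded, by splitting \(f'\) into homogeneous parts and using the adjugate. Put \(\hat\sigma_j=\sigma_j^*-k\) and \(\phi_j=f''\circ\iota_k\). When \(\hat\sigma_j\) hits \(\phi_j\), Lemma~\ref{lem:erase} and~\eqref{eq:theta} again give \(f'\not\equiv0\) on \(V_{\sigma_j}B\).

In both cases \(f\not\equiv0\) on \(gV_{\sigma_j}Bh\subseteq\Omega_{j-1}\). Each \(\phi_j\) is built directly from \(f\), so the size bound does not grow with \(r\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lift}]
Discard any extra steps and write \(\sigma=\sigma^-\tau\sigma^+\), with lengths \(rL,L,rL\). Except with probability \(e^{-cL/n}\), the middle part contains a zigzag. Condition on \(\tau\), which fixes \(B_1\) and \(B_2\). Let \(p\) be \(s\)-bounded with \(p\not\equiv0\) on \(\SL_n\), and take \(P\) from Lemma~\ref{lem:leading}. Extending \(P\) in both arguments as in Lemma~\ref{lem:extend} shows that it is nonzero at some point of \(\SL_n(\F_q)^2\). Let \(h_0\) be the second coordinate of such a point.

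Apply Lemma~\ref{lem:flag}, in the ordering of \(B_1\), to \(\sigma^+\) and the extension of \(P(\cdot,h_0)\) to \(\GL_n\). If its \(r\) hitting conditions hold, then \(P(gb,h_0)\ne0\) for some \(g\in V_{\sigma^+}\) and \(b\in B_1\). By Lemma~\ref{lem:leading}(i), \(P(F_{\sigma^+}(a),h_0)\) is a nonzero polynomial. Its degree in each coefficient is below \(q\), so we can choose \(g_0\in V_{\sigma^+}\) over \(\F_q\) with \(P(g_0,h_0)\ne0\).

Reversing both time and all steps of \(\sigma^-\) gives a uniform skeleton whose products form \(V_{\sigma^-}^\top\). Apply the same argument to it, to \(h\mapsto P(g_0,h^\top)\), and to the ordering of \(B_2\). If these \(r\) conditions also hold, then \(P(g_0,h)\ne0\) for some \(h\in V_{\sigma^-}\). Lemma~\ref{lem:leading}(ii) gives \(p\not\equiv0\) on \(g_0V_\tau h\subseteq V_\sigma\).

Choose \(C_0\) so that all \(2r\) polynomials are \(s'\)-bounded and all field-size conditions hold. Given \(\tau\), the \(2r\) transformed segments are independent and uniform, and they do not depend on \(p\). A union bound proves~(a). For~(b), expose the segments in the order in which they are used. Each polynomial is then fixed before its own segment is exposed, so each condition fails with probability at most \(\varepsilon\).
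\end{proof}

\section{Routing circuits through a random skeleton}\label{sec:routing}
Let \(\kappa\le1/100\) be a small absolute constant, fixed in Lemma~\ref{lem:fan}. Put \(u=\floor{\kappa n}\) and \(\delta=\kappa/4\), and suppose \(m\le\delta n\). Choose disjoint sets
\[
  \mc D,\ \mc P,\ \mc P',\ \mc Q',\ \mc Q\subseteq[n'],
\]
each of size \(\floor{n/15}\), with \([m]\subseteq\mc D\). Data will be stored in \(\mc D\), and the other four sets are workspace.

\subsection{Fans and funnels}
A \emph{fan of depth \(h\)} from \(\mc X\) into a disjoint set \(\mc Y\) consists of \(h\) successive intervals of the skeleton, a set of \emph{roots} \(\mc L_0\subseteq\mc X\), and sets \(\mc L_1,\ldots,\mc L_h\subseteq\mc Y\). We require that \(\mc L_{i-1}\cap\mc L_i=\varnothing\), and that in interval \(i\) every \(A\subseteq\mc L_{i-1}\) with \(|A|\le2u\) has steps into at least \(4|A|\) elements of \(\mc L_i\). The fan is \emph{full} if \(\mc L_0=\mc X\) and \(h=\ceil{\log_2n}\). A \emph{funnel} from \(\mc Y\) into \(\mc X\) is the same structure with time and all steps reversed.

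\begin{lemma}[Finding fans]\label{lem:fan}
Let \(\mc X,\mc Y\) be disjoint sets of size \(\floor{n/15}\), and let \(1\le h\le\ceil{\log_2n}\). Each of the following holds with probability at least \(1-n^{-2}\), and likewise for funnels.
\begin{enumerate}[label={\upshape(\roman*)}]
\item A random skeleton of length \(Chn\) contains a fan of depth \(h\) with at least \(0.9|\mc X|\) roots.
\item A random skeleton of length \(Cn\log n\) contains a full fan.
\end{enumerate}
\end{lemma}
\begin{proof}
Split \(\mc Y\) into halves, which are the candidates for the odd and even levels \(i\ge1\), respectively. The candidates for level zero are \(\mc X\). Let \(\mc L_h\) contain all its candidates. Use intervals of length \(Cn\), and expose them from last to first. Let \(\mc L_{i-1}\) consist of the candidates that have at least eight steps into \(\mc L_i\) in interval \(i\).

Suppose \(|\mc L_i|\ge n/40\). For large \(C\), each candidate qualifies with probability at least \(0.99\). By the bounded differences inequality, a \(0.9\) fraction qualifies except with probability \(e^{-\Omega(n)}\). This keeps \(|\mc L_{i-1}|\ge n/40\).

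Condition on the sources of all steps in the interval and on which steps enter \(\mc L_i\). The targets of those steps are independent and uniform on \(\mc L_i\). Expansion therefore fails with probability at most
\[
  \sum_{j=1}^{2u}\binom nj\binom n{4j}\left(\frac{160j}n\right)^{8j}
  \le\sum_{j=1}^{2u}\left(e^5\,160^8\,\frac{j^3}{n^3}\right)^j=O(n^{-3}),
\]
provided \(\kappa\) is small enough. Summing over levels proves~(i). For~(ii), lengthen the first interval to \(Cn\log n\), so that all of \(\mc X\) qualifies except with probability \(n^{-3}\).
\end{proof}

We use the following result of Feldman, Friedman, and Pippenger~\cite[Proposition~1]{FFP}, in the form stated in~\cite[Lemma~2.2]{Nen}.

\begin{lemma}[Nonblocking expanders]\label{lem:ffp}
Suppose every set \(A\) of at most \(2u\) left vertices in a bipartite graph has at least \(4|A|\) neighbors. There is a family of \emph{safe} edge sets, containing \(\varnothing\) and closed under taking subsets, with this property. If \(H\) is safe, \(|H|<2u\), and a left vertex \(x\) has degree less than two in \(H\), then some edge from \(x\) to a right vertex not covered by \(H\) can be added while keeping \(H\) safe.
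\end{lemma}

Apply this at each level of a fan of depth \(h\). Given integers \(k_x\le2^h\) with \(\sum_xk_x\le u\), we can grow from each root \(x\) a binary tree with \(\min\{2^i,k_x\}\) vertices at level \(i\). The trees are disjoint at each level. A run now erases \(\mc L_i\) before interval \(i\), gives each tree edge coefficient one, and gives all other steps coefficient zero. This leaves \(k_x\) \emph{copies} of each root \(x\) in \(\mc Y\), and changes nothing outside \(\mc Y\).

In a funnel, the same construction assigns to each root \(x\) a set of \(k_x\) \emph{collectors} in \(\mc Y\), disjoint for different roots. A run passes values from children to parents, erasing each intermediate level before filling it. This adds the sum of the collectors to the root.

\subsection{Sparse updates}
A \emph{window} is an interval of \(\ceil{C_1n\log n}\) steps, for a large absolute constant \(C_1\). Call it \emph{good} if it contains, in order:
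\begin{enumerate}[label={\upshape(\arabic*)}]
\item a full fan from \(\mc D\) into \(\mc P\);
\item a full fan from \(\mc P\) into \(\mc P'\);
\item an interval with a step from \(A\) to \(A'\) for all sets \(A\subseteq\mc P'\) and \(A'\subseteq\mc Q'\) of size \(u\);
\item a full funnel from \(\mc Q'\) into \(\mc Q\);
\item a full funnel from \(\mc Q\) into \(\mc D\).
\end{enumerate}
Part~(3) fails with probability at most \(4^ne^{-\Omega(n\log n)}\). By Lemma~\ref{lem:fan}, a window is good with probability at least \(1-1/n\).

\begin{lemma}[Routing a sparse matrix]\label{lem:update}
Let \(x,y\) be disjoint lists of at most \(u/2\) coordinates of \(\mc D\), and let \(A\) be a matrix over \(\F_q\). A skeleton containing \(\ceil{2\nnz(A)/u}+2\) disjoint good windows has a run that performs \(y\leftarrow y+Ax\) and changes no other coordinate of \(\mc D\). This holds whatever the workspace initially contains.
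\end{lemma}
\begin{proof}
First consider at most \(u\) disjoint pairs in \(\mc P\times\mc Q\). We connect them through parts (2)--(4) of one good window, one pair at a time. Grow a tree with \(u\) leaves from the first coordinate through the fan, and another from the second coordinate through the funnel. Part~(3) joins a leaf of one tree to a leaf of the other. Keep the resulting path and delete the rest of both trees. Each level holds fewer than \(2u\) edges throughout, so Lemma~\ref{lem:ffp} always applies. The paths are disjoint at each level. Choosing the coefficients in part~(3), a run can therefore add any multiple of the first coordinate of each pair to the second.

Now assume \(A\ne0\) and put \(\Delta=\ceil{2\nnz(A)/u}\). If a column of \(A\) has \(d\) nonzero entries, use the first window to make \(\ceil{d/\Delta}\) copies of its input in \(\mc P\). There are at most \(u/2+\nnz(A)/\Delta\le u\) copies. Use the last window to assign collectors in \(\mc Q\) to the rows in the same way. Assign each nonzero entry to one copy of its input and one collector of its output, using each at most \(\Delta\) times. By K\H{o}nig's edge-coloring theorem, the entries split into \(\Delta\) matchings, each of size at most \(u\). Erase \(\mc Q\), apply one matching in each middle window, and collect in the last.
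\end{proof}

Among \(R\) disjoint windows, fewer than half are good with probability at most \(2^Rn^{-R/2}\). Hence, for \(L\ge Cn\log n\),
\begin{equation}\label{eq:windows}
  \Pr\left[\text{a skeleton of length \(L\) has fewer than \(\frac{cL}{n\log n}\) disjoint good windows}\right]\le e^{-cL/n}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Take \(C=C_0\) and \(L=\floor{T/(2r+1)}\), where \(r=O(\gamma^{-2})\). Choose two disjoint lists of \(\floor{\delta n}\) coordinates in \(\mc D\), the first beginning with \([m]\). A run can evaluate a layered circuit by alternating between the lists, erasing the target list before each update. If the depth is odd, append an identity layer. By Lemma~\ref{lem:update}, every circuit in the theorem needs \(O(c_\gamma T/(n\log n))\) good windows. For small \(c_\gamma\), \eqref{eq:windows} shows that a skeleton of length \(L\) computes all of them, except with probability \(e^{-cL/n}\).

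If the conclusion of the theorem fails, such a skeleton hits every nonzero \((sn)^{C_0}\)-bounded polynomial. Proposition~\ref{prop:lift}(a) and Lemma~\ref{lem:attack}(a) then bound the advantage by
\[
  (2r+1)e^{-cL/n}+3s^2T/q\le e^{-c_\gamma T/n}+3s^2T/q,
\]
for small \(c_\gamma\) and large \(n\). This contradicts the hypothesis.
\end{proof}

\section{Proving security from LPN}\label{sec:lpn}
Assume the hypotheses of Theorem~\ref{thm:main}. They imply \(w\ge\log n\). Put \(m=\floor{\delta n}\), so that \(r=O(1)\).

\subsection{A recursive family of matrices}
We combine the low-rank-plus-noise recursion of~\cite{BN,VZ} with the dual form of LPN, used for trapdoored matrices in~\cite{BCH}. Define
\[
  m_0=m,\qquad \ell_i=\left\lfloor\frac{m_i^{3/2}}{4\sqrt m}\right\rfloor,\qquad
  m_{i+1}=2\ell_i,\qquad \eta_i=\frac w{\ell_i},
\]
and stop at the first \(k\) with \(m_k\le\sqrt m\). For \(i<k\) we have \(n^{1/5}\le\ell_i\le n/2\) and \(\eta_i\le1/2\). Also \(m_i\le2^{-i}m\), and
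\[
  \log\frac m{m_{i+1}}\ge\frac32\log\frac m{m_i}+\log2,\qquad \eta_im_i^2=O(w\sqrt{mm_i}).
\]
Summing geometric series gives
\begin{equation}\label{eq:sums}
  k=O(\log\log n),\qquad
  \sum_{i\le k}\log\frac n{m_i}=O(\log n),\qquad
  \sum_{i<k}\eta_im_i^2=O(nw).
\end{equation}
Let \(N_i,N_i',N_i''\) be independent noise matrices of rate \(\eta_i\), of shapes \(m_i\times m_i\), \(m_i\times m_{i+1}\), and \(m_{i+1}\times m_i\). Given \(M_k\in\F_q^{m_k\times m_k}\), set
\[
  M_i=N_i+N_i'M_{i+1}N_i''\qquad(0\le i<k).
\]

\begin{lemma}[Hitting from LPN]\label{lem:lpn}
Let \(\phi\ne0\) be an \(s'\)-bounded polynomial on \(m\times m\) matrices, with \(s'+n^5\le S\). Except with probability \(k(3n+s')/S\) over the noise matrices, some choice of \(M_k\) gives \(\phi(M_0)\ne0\).
\end{lemma}
\begin{proof}
Put \(\phi_0=\phi\) and \(\phi_{i+1}(Z)=\phi_i(N_i+N_i'ZN_i'')\). These polynomials have degree at most \(s'\) and size \(s'+O(kn^3)\). Condition on the earlier levels and suppose \(\phi_i\ne0\). It vanishes on a uniform matrix with probability at most \(s'/q\le s'/S\). We make three replacements in that matrix.

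First, replace it by \(AY+N_i\), where \(A\in\F_q^{m_i\times\ell_i}\) and \(Y\in\F_q^{\ell_i\times m_i}\) are uniform. Each column is an LPN instance, with some samples discarded. A hybrid argument over the columns shows that the vanishing probability changes by at most \(n/S\).

Second, take a uniform \(A'\in\F_q^{2\ell_i\times\ell_i}\). By Gaussian elimination, find \(H\in\F_q^{\ell_i\times2\ell_i}\) of rank \(\ell_i\) with \(HA'=0\). Multiplication by \(H\) sends a uniform matrix to a uniform matrix, and sends \(A'Y'+N_i''\) to \(HN_i''\). The same hybrid argument lets us replace \(Y\) by \(HN_i''\), at cost \(n/S\).

Third, apply the transposed argument to replace \(A\) by \(N_i'H'^\top\), for an independent copy \(H'\) of \(H\). All distinguishers used here have size at most \(s'+n^5\), after fixing their randomness. Therefore
\[
  \Pr\bigl[\phi_{i+1}\equiv0\bigr]
  \le\Pr\bigl[\phi_i(N_i+N_i'H'^\top HN_i'')=0\bigr]\le\frac{3n+s'}S.
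\]
Sum over the levels. If \(\phi_k\ne0\), it is nonzero at some matrix over \(\F_q\), since \(s'<q\).
\end{proof}

To compute \(M_0\), choose disjoint lists \(x_i,y_i\) of \(m_i\) coordinates in \(\mc D\setminus[m]\), for \(0\le i\le k\). They use at most \(4m\) coordinates, all initially zero. Copy the input into \(x_0\), and perform
\begin{equation}\label{eq:program}
\begin{aligned}
  x_{i+1}&\leftarrow x_{i+1}+N_i''x_i&&(i=0,\ldots,k-1),\\
  y_k&\leftarrow y_k+M_kx_k,\\
  y_i&\leftarrow y_i+N_i'y_{i+1},\quad y_i\leftarrow y_i+N_ix_i&&(i=k-1,\ldots,0).
\end{aligned}
\end{equation}
Finally erase \([m]\) and copy \(y_0\) there. This program has \(3k\) \emph{noise updates}. Its other three updates have at most \(n\) nonzero entries each.

\subsection{Public skeletons}
\begin{proposition}\label{prop:public}
Let \(s'\le\sqrt S\) and \(L\ge Cnw\log n\). Except with probability \(e^{-w}\), a random skeleton of length \(L\) hits all nonzero \(s'\)-bounded polynomials.
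\end{proposition}
\begin{proof}
Fix such a polynomial \(\phi\). Since \(S\ge n^C\), the failure probability in Lemma~\ref{lem:lpn} is below \(1/2\). By~\eqref{eq:sums} and Markov's inequality, the noise matrices have \(O(nw)\) nonzero entries in total with probability at least \(1/2\). So some program~\eqref{eq:program} of this size gives \(\phi(M_0)\ne0\). By Lemma~\ref{lem:update}, any skeleton with \(O(w+k)=O(w)\) disjoint good windows can run it. This condition on the skeleton does not depend on \(\phi\), and~\eqref{eq:windows} bounds its failure probability.
\end{proof}

\subsection{Secret skeletons}
\begin{proposition}\label{prop:secret}
Let \(s'\le\sqrt S\) and \(L\ge Cnw\). A random skeleton of length \(L\) hits each fixed nonzero \(s'\)-bounded polynomial except with probability \(O(k/\sqrt S)\).
\end{proposition}
\begin{proof}
\emph{The schedule.}
Put \(R=\ceil{w/\log n}\) and \(h_i=\ceil{\log_2(n/m_{i+1})}\). Give each noise update at level \(i\) three consecutive intervals:
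\begin{enumerate}[label={\upshape(\arabic*)}]
\item \(R\) attempts at a fan of depth \(h_i\) from \(\mc D\) into \(\mc P\), as in Lemma~\ref{lem:fan}(i);
\item a \emph{noise interval} of \(\ceil{C\eta_im_i^2}\) steps;
\item \(R\) attempts at a funnel of depth \(h_i\) from \(\mc Q\) into \(\mc D\).
\end{enumerate}
The other three updates need \(O(1)\) good windows, and we allow \(R\) attempts at each window. By~\eqref{eq:sums}, the total length is
\[
  O\Bigl(Rn\log n+Rn\sum_{i<k}h_i+\sum_{i<k}\eta_im_i^2\Bigr)=O(nw).
\]
A given group of \(R\) attempts fails with probability at most \(n^{-R}\le e^{-w}\). Condition on all steps outside the noise intervals, and suppose that every group succeeds.

\emph{Placing the data.}
Each list \(x_i\) or \(y_i\) takes part in at most three noise updates. At least \(0.7|\mc D|\) coordinates are roots of all the corresponding fans and funnels. Since \(5m<0.7|\mc D|\), we can choose the lists greedily among these coordinates, disjoint from one another and from \([m]\).

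\emph{Reading off the noise.}
Consider a noise update at level \(i\) with \(\rho\) inputs and \(\rho'\) outputs, so that \(m_{i+1}\le\rho,\rho'\le m_i\). Make \(\floor{u/\rho}\) copies of each input, and give each output \(\floor{u/\rho'}\) collectors. Both numbers are at most \(2^{h_i}\). Erase \(\mc Q\) before the noise interval.

There are at least \(u/2\) copies and at least \(u/2\) collectors. Each step of the noise interval therefore goes from a copy to a collector with probability at least \(\kappa^2/5\). Such a step \emph{marks} the corresponding entry of a \(\rho'\times\rho\) matrix, and successive marks are independent and uniform. By choosing coefficients, the run can perform the update for any matrix supported on marked entries.

Extend the sequence of marks indefinitely by independent uniform entries. Take an independent Poisson variable \(\xi\) of mean
\[
  -\rho\rho'\log(1-\eta_i)\le2\eta_im_i^2.
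\]
The first \(\xi\) marks cover each entry independently with probability exactly \(\eta_i\). Independent uniform nonzero values on the covered entries give a noise matrix of rate \(\eta_i\). Since \(\eta_im_i^2\ge w\), Chernoff bounds show that, for large \(C\), the interval itself supplies at least \(\xi\) marks except with probability \(e^{-w}\).

Different updates use independent noise intervals. We have thus coupled the skeleton to noise matrices with the joint law required by Lemma~\ref{lem:lpn}. Except with probability \(O(ke^{-w})\), the skeleton can run~\eqref{eq:program} with these matrices and every \(M_k\). Add the failure probability of Lemma~\ref{lem:lpn} and use \(e^{-w}\le1/S\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let \(L\) be a sufficiently large constant multiple of \(nw\log n\) in the public case, and of \(nw\) in the secret case. Put \(T_0=(2r+1)L\le n^2\), and let \(T\ge T_0\). Condition on all steps after time \(T_0\), and let \(g\) be their product. The map \(X\mapsto gXX_0\) preserves the uniform law. It turns the given attack into an \(s\)-bounded attack on the \(T_0\)-step walk from \(I_n\), with \(s=\floor{S^c}+O(n^3)\).

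Choose the theorem's \(c\) small and then its \(C\) large, so that \(sn\le S^{1/10}\) and \(s'=(sn)^{C_0}\le\sqrt S\). Propositions~\ref{prop:public} and~\ref{prop:secret} supply hypotheses (a) and~(b), respectively, of Proposition~\ref{prop:lift}. In both cases \(\varepsilon'=O(k/\sqrt S)\). By Lemma~\ref{lem:attack}, the advantage is at most
\[
  O\!\left(\frac{sk}{\sqrt S}\right)+\frac{3s^2n^2}S\le S^{-c}.\qedhere
\]
\end{proof}

\section{A matching lower bound for secret skeletons}
The obstruction is the familiar one of a row that is never updated, also used in~\cite{BJN}.

\begin{proposition}\label{prop:lower}
For all \(n\ge2\), \(q\), \(T\), and \(X_0\), a single linear query has advantage at least \(e^{-2T/n}-2/q\).
\end{proposition}
\begin{proof}
Ask whether \(X_{12}=(X_0)_{12}\). Row \(1\) is never a target with probability \((1-1/n)^T\ge e^{-2T/n}\). The first row of a uniform element of \(\SL_n(\F_q)\) is a uniform nonzero vector, so it passes with probability at most \(q^{n-1}/(q^n-1)\le2/q\).
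\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Fix \(b>0\) and put \(S=n^{\max\{C,b/c\}}\), with \(c,C\) from Theorem~\ref{thm:main}. Then \(S\le q\) for large \(n\). Exponential LPN gives the remaining hypotheses with \(w=O_b(\log n)\). So \(n^b\)-bounded attacks have advantage at most \(n^{-b}\) after \(O_b(n\log n)\) steps with secret skeleton, and after \(O_b(n\log^2n)\) steps with public skeleton. Since \(b\) is arbitrary, this proves~(ii) and sufficiency in~(i). For~(iii), take \(w=n^{\min\{\epsilon/2,1/6\}}\) instead.

If \(T\) is not \(\omega(n\log n)\), then \(e^{-2T/n}\ge n^{-O(1)}\) for infinitely many \(n\). Since \(2/q\) is negligible, Proposition~\ref{prop:lower} proves necessity in~(i).
\end{proof}

\end{document}
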